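# Beyond Fitted Value Iteration: $\sqrt H$ Regressions Are Necessary and Sufficient for Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted value iteration (FVI) evaluates a policy by solving a sequence of regression problems. Its error after $L$ regressions is $\gamma^L$, so its cost is linear in the horizon $H=1/(1-\gamma)$. Known square-root accelerations require a reversible chain or a condition on its spectrum, and multi-step targets change the limit. This paper determines exactly how fast regressions can approach the temporal difference (TD) fixed point of a trajectory. The optimal worst-case relative error is $1/C_L(1/\gamma)$, where $C_L$ is the Chebyshev polynomial. We attain it for every trajectory and every closed convex function class, and prove that no randomized black-box method does better, even for linear classes. The algorithm stores one number per time step and builds its targets from softmax-weighted TD errors, following a recent Transformer construction. We also show that the optimal horizon-free rate for the Bellman residual is $\Theta(1/L^2)$. Finally, we determine the statistical price of using few regressions. For linear classes and white noise, the best worst-case error is $\Theta(1+H/L^2)$ times that of the TD fixed point.

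## 1 Introduction

Many reinforcement learning (RL) algorithms reduce policy evaluation to supervised learning (Gordon, 1995; Ernst et al., 2005; Munos and Szepesvári, 2008). They compute bootstrapped targets from the current value estimate, fit a function to those targets, and repeat. Targets are cheap to compute. Fits are expensive, and each must wait for the previous one. This raises the question of how many fits bootstrapping requires.

We study this question for on-policy data and convex function classes. In this setting FVI converges to the TD fixed point. For linear classes this is the least-squares TD (LSTD) solution (Bradtke and Barto, 1996), and for tables it is the certainty-equivalent estimate (Sutton, 1988). Reaching relative error $\epsilon$ takes about $H\log(1/\epsilon)$ regressions. Monte Carlo evaluation takes only one, but its variance can be much larger (Cheikhi and Russo, 2023).

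The known remedies do not close this gap. Multi-step targets speed up FVI by moving its limit toward the Monte Carlo estimate (Tsitsiklis and Van Roy, 1997). Momentum gives $\sqrt H$ iterations for reversible chains, but can diverge on a cycle (Goyal and Grand-Clément, 2023). For general chains, methods that combine one-step Bellman residuals need $\Omega(H\log(1/\epsilon))$ iterations (Li et al., 2023). These results leave open what a method can do when it may use the whole trajectory to build each target.

Our starting point is the Transformer construction of Xie et al. (2026). It stores a value at every position of the trajectory. Each layer averages TD errors with softmax weights, then passes the result to neighboring positions through a temporal shift. This splits a Bellman backup into two parts. In the hard-attention limit, the average is an orthogonal projection. All of the chain's irreversibility then sits in the shift, which is a known matrix. We invert the shift part exactly between regressions. Table 1 shows the effect.

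| $\gamma$ | 0.9 | 0.99 | 0.999 |
|---|---|---|---|
| FVI | 66 | 688 | 6905 |
| This paper (optimal) | 17 | 54 | 170 |

*Table 1: Regressions that guarantee relative error $10^{-3}$, computed from $\gamma^L$ and from Theorem 1.*

We organize the paper around three questions.

- **(Q1)** Which targets accelerate FVI on every trajectory while preserving its limit?
- **(Q2)** Can any other use of the regression routine do better?
- **(Q3)** How much of the statistical advantage of TD can be obtained with $L$ regressions?

For (Q1), we give an algorithm with relative error $1/C_L(1/\gamma)$, and a variant with Bellman residual $O(1/L^2)$ uniformly in $\gamma$. For (Q2), we prove that the first bound is exactly optimal and the second is optimal up to a constant. For (Q3), we prove that the optimal error inflation relative to TD is $\Theta(1+H/L^2)$.

## 2 Background

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\gamma\in(0,1)$, and $H\doteq1/(1-\gamma)$. The Chebyshev polynomial $C_L$ satisfies $C_L(\cos x)=\cos Lx$ and $C_L(\cosh x)=\cosh Lx$. Define $\theta>0$ by
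$$\cosh\theta=1/\gamma,\qquad\text{so that}\qquad \theta\ge\tanh\theta=\sqrt{1-\gamma^2}\ge H^{-1/2}.$$

### 2.1 Policy Evaluation on a Trajectory

The data are a trajectory $(S_0,R_1,S_1,\dots,R_n,S_n)$. No distribution is assumed until Section 6. A vector $v\in\mathbb R^n$ assigns the value $v[k]$ to the visit $S_{k-1}$. Let $r[k]\doteq R_k$, and let $\Pi$ be the shift
$$(\Pi v)[k]\doteq v[k+1]\quad(k<n),\qquad(\Pi v)[n]\doteq0 .$$
The pathwise Bellman operator (Lazaric et al., 2012) and the vector of TD errors are
$$\mathcal T(v)\doteq r+\gamma\Pi v,\qquad\delta(v)\doteq\mathcal T(v)-v .$$
Since $\|\Pi\|\le1$, the operator $\mathcal T$ is a $\gamma$-contraction.

### 2.2 Regression and the TD Fixed Point

A function class determines the set $\mathcal F$ of vectors $(f(S_0),\dots,f(S_{n-1}))$. We assume that $\mathcal F$ is nonempty, closed and convex. Examples are tables, linear features, kernel norm balls, and monotone or Lipschitz functions. Least-squares regression on targets $y$ returns the projection $P(y)$ onto $\mathcal F$. FVI iterates $v\mapsto P\mathcal T(v)$ and converges to the unique **TD fixed point**
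$$v_*=P\mathcal T(v_*).$$

An **$L$-regression method** is given $\gamma$, the trajectory and a starting point $v_0$. It accesses $\mathcal F$ only through at most $L$ adaptive calls to $P$. Between calls it may use unlimited computation and randomness. It returns a linear combination $\hat v$ of $v_0$ and the fitted vectors, so that its output comes with a function that can be evaluated at new states.

Allowing arbitrary outputs would save at most one regression in approximating a point of $\mathcal F$, because projecting the output does not increase its distance to that point.

## 3 Weighted Softmax Targets Can Accelerate Fitted Value Iteration

To answer (Q1), we keep a memory $z_l\in\mathbb R^n$ with one entry per time step. Two visits to the same state may hold different entries.

**Reflected FVI.** Define
$$\alpha_l\doteq\frac{\tanh l\theta}{\tanh\theta},\qquad\lambda_l\doteq\frac{\alpha_l}{1+\alpha_l}.$$
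Set $z_0\doteq v_0$. For $l=0,\dots,L-1$, compute
$$\begin{aligned}
q_l&=(1-\lambda_l)z_l+\lambda_l\mathcal T(q_l), & y_{l+1}&=q_l+\alpha_{l+1}\delta(q_l),\\
v_{l+1}&=P(y_{l+1}), & z_{l+1}&=2v_{l+1}-y_{l+1}.
\end{aligned}\tag{1}$$
The first equation expresses $q_l[k]$ through $q_l[k+1]$, so one backward pass solves it. Each iteration therefore costs one regression and $O(n)$ arithmetic operations. The first iteration is an ordinary FVI step.

**Lemma 1.** *The targets in (1) satisfy*
$$y_{l+1}[k]=z_l[k]+\frac{\alpha_l+\alpha_{l+1}}{1+(1-\gamma)\alpha_l}\sum_{j=k}^nK_l(j,k)\,\delta(z_l)[j],\qquad K_l(j,k)\doteq(1-\gamma\lambda_l)(\gamma\lambda_l)^{j-k}.$$

See Appendix B for the proof. For $l\ge1$, the weights $K_l(\cdot,k)$ are the softmax of the scores $(j-k)\log(\gamma\lambda_l)$ over all integers $j\ge k$. Thus each target is one weighted softmax TD step in the sense of Xie et al. (2026), with temporal scores in place of feature similarities. The width of the weights and the step size both grow to order $\sqrt H$.

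Applied to $v_l$, such weights would produce multi-step targets and move the limit. Here they are applied to $z_l=v_l-(y_l-v_l)$, which also carries the residual of the last regression. That residual cancels the movement. Indeed, if $z_l=v_*-\alpha_l\delta(v_*)$, then $q_l=v_*$.

**Theorem 1.** *For every trajectory, every closed convex $\mathcal F$, every $v_0$ and every $L\ge1$,*
$$\|v_L-v_*\|\le\frac{\|v_0-v_*\|}{C_L(1/\gamma)}\le2e^{-L/\sqrt H}\|v_0-v_*\|.$$
*If the regressions are inexact, with $\|v_l-P(y_l)\|\le\xi$, the bounds increase by at most $(1+2\sqrt H)\xi$.*

Appendix B contains the proof, which also covers two extensions.

- **Other backups.** The operator $\mathcal T$ may be any $\gamma$-contraction. This includes data consisting of several episodes. It also includes optimal stopping (Tsitsiklis and Van Roy, 1999), where $v[k+1]$ is replaced by its maximum with a stopping payoff. In both cases one backward pass computes $q_l$.
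- **Penalized regression.** The map $P$ may be least squares with a closed proper convex penalty, as in ridge regression or the lasso. The $l$-th regression then multiplies the penalty by $\alpha_l$.

## 4 Reflection + Anchoring = Horizon-Free Convergence

Theorem 1 gives little when $L\ll\sqrt H$. In that regime the usual measure of progress is the Bellman residual $\|v-P\mathcal T(v)\|$. Anchored iteration reduces it at rate $1/L$, which is optimal when $P\mathcal T$ is used as a single black box (Park and Ryu, 2022; Lee and Ryu, 2023). Separating $P$ from $\mathcal T$ squares this rate.

Let $J\ge0$ be the largest integer with $3(2^J-1)\le L$. Set $\mu_j\doteq4^{j-J}$ and $x_0\doteq v_0$. For $j=1,\dots,J$, define
$$\mathcal T_j(v)\doteq\frac{\mathcal T(v)+\sum_{i\le j}\mu_ix_{i-1}}{1+\sum_{i\le j}\mu_i}.\tag{2}$$
This is a pathwise Bellman operator with modified rewards and a smaller discount. Let $x_j$ be the result of $3\cdot2^{J-j}$ iterations of (1) for $\mathcal T_j$, started at $x_{j-1}$. The total number of regressions is at most $L$.

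**Theorem 2.** *For every $\gamma$, every trajectory, every closed convex $\mathcal F$ and every $L\ge0$,*
$$\|x_J-P\mathcal T(x_J)\|\le\frac{400}{(L+3)^2}\|v_0-v_*\|.$$

We prove this in Appendix C. It is also the main tool in Section 6.

## 5 Exact Optimality

We next answer (Q2). The following bounds allow targets that depend on the whole trajectory in any way.

**Theorem 3.** *Fix $L\ge1$ and $\eta\in(0,1)$, and let $v_0=0$.*

*(a) For every $\gamma$ and every randomized $L$-regression method, there are a trajectory and a linear subspace $\mathcal F$ with $\|v_*\|=1$ such that, with probability at least $1-\eta$,*
$$\|\hat v-v_*\|\ge\frac{1-\eta}{C_L(1/\gamma)}.$$

*(b) For $\gamma$ sufficiently close to $1$, the same statement holds with the conclusion $\|\hat v-P\mathcal T(\hat v)\|\ge1/(5L^2)$.*

The proof, given in Appendix D, hides $\mathcal F$ between two subspaces on which the shift acts almost as $+I$ and $-I$. Knowing the shift then gives a method only one new Krylov direction per regression.

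Theorems 1 and 3 identify the minimax relative error as $1/C_L(1/\gamma)$. This is the classical optimum for symmetric linear systems with spectrum in $[1-\gamma,1+\gamma]$. Irreversibility and convex constraints therefore cost no additional regressions.

Long targets are necessary for this rate. Take $\mathcal F=\mathbb R^n$, $v_0=0$, and a single unit reward at time $n$. A method that forms linear combinations and applies $\Pi$ at most $k$ times per regression reaches only the last $kL+1$ coordinates. Its relative error is at least $\gamma^{kL+1}$ in the limit $n\to\infty$. The optimal rate thus requires $k=\Omega(\sqrt H)$. This also explains why Theorem 1 is consistent with the lower bounds for one-step methods.

## 6 From Monte Carlo to TD with Few Regressions

We turn to (Q3). Let $\mathcal F$ be a linear subspace that contains the vector $V$ of true values. Write
$$r=(I-\gamma\Pi)V+\varepsilon,\tag{3}$$
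so that $\varepsilon=\delta(V)$. We consider two noise models.

- **White noise.** The states are fixed, and $\varepsilon$ has mean zero and covariance $\sigma^2I$. This describes deterministic transitions with noisy rewards.
- **Markov noise.** The states follow a finite irreducible chain, and $R_k$ is a function of $(S_{k-1},S_k)$. The value function is $v_\pi(s)=\phi(s)^\top w$, with linearly independent features. The conditional variance of $R_k+\gamma v_\pi(S_k)$ given $S_{k-1}$ lies in $[\sigma_-^2,\sigma_+^2]$, where $\sigma_->0$.

Our estimator $\hat v$ spends its first regression on the Monte Carlo fit $P(I-\gamma\Pi)^{-1}r$. Starting there, it runs the method of Section 4 with $L-1$ regressions.

**Theorem 4.** *Let $\kappa\doteq800H/L^2$.*

*(a) Under white noise, $\hat v$ and $v_*$ are unbiased for $V$, and*
$$\operatorname{Cov}(\hat v-v_*)\preceq\kappa^2\operatorname{Cov}(v_*).$$
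*In particular, $\mathbb E\|\hat v-V\|^2\le(1+\kappa)^2\,\mathbb E\|v_*-V\|^2$.*

*(b) Under Markov noise, let $\hat w$ and $w_*$ be the coefficient vectors of $\hat v$ and $v_*$. As $n\to\infty$, the vectors $\sqrt n(w_*-w)$ and $\sqrt n(\hat w-w_*)$ converge to centered Gaussians. Their covariances $\Sigma_{\rm TD}$ and $\Sigma$ satisfy*
$$\Sigma\preceq(\kappa\sigma_+/\sigma_-)^2\,\Sigma_{\rm TD}.$$

The comparison holds in every direction. The number of regressions needed does not depend on the sample size, the dimension or the mixing time. The next theorem shows that $H/L^2$ is the right order.

**Theorem 5.** *For every $\gamma$, every $L\ge1$ and every randomized $L$-regression method with $v_0=0$, there is an instance of (3) with standard Gaussian white noise on which*
$$\mathbb E\|\hat v-V\|^2\ge\Big(\frac H{7L^2}\Big)^2\,\mathbb E\|v_*-V\|^2.$$

Both theorems are proved in Appendix E. The worst-case ratio is also at least $1$, because for $n=1$ and $\mathcal F=\mathbb R$, the estimate $v_*$ is minimax for a Gaussian mean. Hence, under white noise, the optimal worst-case ratio of root mean square errors is
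$$\Theta(1+H/L^2).$$
One regression can lose a factor of order $H$. Order $\sqrt H$ regressions are necessary and sufficient to come within a constant factor of TD.

## 7 Related Works

Acceleration of value iteration has mostly been studied with the Bellman operator as the oracle. Goyal and Grand-Clément (2023) and Farahmand and Ghavamzadeh (2021) prove speedups for reversible chains, and Akian et al. (2022) do so under spectral conditions. Xia and Wainwright (2022) reduce the number of regressions by interleaving them with LSTD solves, and their rate analysis uses a self-adjoint operator. The lower bounds of Li et al. (2023) and Lee and Ryu (2023) concern iterates in the span of one-step residuals. For general chains and convex classes, we know of no earlier bound below order $H\log(1/\epsilon)$ on the regressions needed to reach the TD fixed point.

Exponentially weighted TD errors go back to Sutton (1988), and Bertsekas (2018) identifies them as proximal steps. Projecting after such a step gives LSPE($\lambda$) (Nedić and Bertsekas, 2003), whose limit depends on $\lambda$. We take the per-position memory and the separation of averaging from shifting from Xie et al. (2026), who build on Wang et al. (2025). Their subject is what a softmax Transformer computes, and their convergence bound needs depth of order $H$.

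Our proofs use established tools. Iteration (1) is Peaceman–Rachford splitting (Lions and Mercier, 1979) with varying step sizes. Square-root rates for such splittings appear in Eyre and Milton (1999) and Giselsson (2017). Once the problem is written on the trajectory, Giselsson's bounds already give a constant-step rate of order $1-H^{-1/2}$. Varying steps are familiar from Chambolle and Pock (2011), and our schedule supplies the exact finite-$L$ bound. Section 4 uses recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024). The lower bounds combine the Chebyshev argument of Nemirovsky (1992) with a reduction to Krylov methods in the spirit of Chewi et al. (2023).

## 8 Conclusion

With $L$ regressions, the TD fixed point of a trajectory can be approximated to relative error $1/C_L(1/\gamma)$, and no better in the worst case. The same threshold of $\sqrt H$ regressions governs when the statistical accuracy of TD becomes attainable.

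The upper bounds concern on-policy data and convex classes. The lower bounds are worst-case and treat regression as a black box, so they do not restrict methods that inspect the features. Theorem 5 is proved only for white noise. Off-policy data, nonconvex classes and control beyond optimal stopping remain open.

## References

- M. Akian, S. Gaubert, Z. Qu, O. Saadi (2022). Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes. *SIAM J. Matrix Anal. Appl.*
- Z. Allen-Zhu (2018). How to make the gradients small stochastically. *NeurIPS*.
- D. Bertsekas (2018). Proximal algorithms and temporal difference methods for solving fixed point problems. *Comput. Optim. Appl.*
- S. Bradtke, A. Barto (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*.
- A. Chambolle, T. Pock (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*
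- D. Cheikhi, D. Russo (2023). On the statistical benefits of temporal difference learning. *ICML*.
- L. Chen, L. Luo (2024). Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS*.
- D. Ernst, P. Geurts, L. Wehenkel (2005). Tree-based batch mode reinforcement learning. *JMLR*.
- D. Eyre, G. Milton (1999). A fast numerical scheme for computing the response of composites using grid refinement. *Eur. Phys. J. Appl. Phys.*
- A. Farahmand, M. Ghavamzadeh (2021). PID accelerated value iteration algorithm. *ICML*.
- P. Giselsson (2017). Tight global linear convergence rate bounds for Douglas–Rachford splitting. *J. Fixed Point Theory Appl.*
- G. Gordon (1995). Stable function approximation in dynamic programming. *ICML*.
- V. Goyal, J. Grand-Clément (2023). A first-order approach to accelerated value iteration. *Operations Research*.
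- P. Hall, C. Heyde (1980). *Martingale Limit Theory and Its Application*.
- A. Lazaric, M. Ghavamzadeh, R. Munos (2012). Finite-sample analysis of least-squares policy iteration. *JMLR*.
- J. Lee, E. Ryu (2023). Accelerating value iteration with anchoring. *NeurIPS*.
- T. Li, G. Lan, A. Pananjady (2023). Accelerated and instance-optimal policy evaluation with linear function approximation. *SIAM J. Math. Data Sci.*
- P.-L. Lions, B. Mercier (1979). Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*
- R. Munos, C. Szepesvári (2008). Finite-time bounds for fitted value iteration. *JMLR*.
- A. Nedić, D. Bertsekas (2003). Least squares policy evaluation algorithms with linear function approximation. *Discrete Event Dyn. Syst.*
- A. Nemirovsky (1992). Information-based complexity of linear operator equations. *J. Complexity*.
- J. Park, E. Ryu (2022). Exact optimal accelerated complexity for fixed-point iterations. *ICML*.
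- R. Sutton (1988). Learning to predict by the methods of temporal differences. *Machine Learning*.
- J. Tsitsiklis, B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*.
- J. Tsitsiklis, B. Van Roy (1999). Optimal stopping of Markov processes. *IEEE Trans. Autom. Control*.
- J. Wang, E. Blaser, H. Daneshmand, S. Zhang (2025). Transformers can learn temporal difference methods for in-context reinforcement learning. *ICLR*.
- E. Xia, M. Wainwright (2022). Krylov–Bellman boosting: super-linear policy evaluation in general state spaces. arXiv:2210.11377.
- Z. Xie, X. Liu, C. Chen, S. D. Liu, R. Chandra, S. Zhang (2026). Beyond linear attention: softmax Transformers implement in-context reinforcement learning. arXiv:2605.07333.

## A Auxiliary Lemmas

We use two standard facts about projection onto a closed convex set. First, $P$ and $2P-I$ are nonexpansive. Second, for $v\in\mathcal F$,
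$$P(v+u)=v\iff\langle u,x-v\rangle\le0\ \text{ for all }x\in\mathcal F.\tag{4}$$
In particular, $P(v+u)=v$ implies $P(v+\alpha u)=v$ for every $\alpha\ge0$.

**Lemma 2.** *If $\|q+u\|\le\gamma\|q\|$, then for every $l\ge0$,*
$$\cosh((l+1)\theta)\,\|q+\alpha_{l+1}u\|\le\cosh(l\theta)\,\|q-\alpha_lu\|.$$

*Proof.* Put $a=(l+1)\theta$, $b=l\theta$, $t=\tanh\theta$ and $w=u/t$. The difference of the squares of the two sides is
$$\begin{aligned}
&\|q\cosh a+w\sinh a\|^2-\|q\cosh b-w\sinh b\|^2\\
&\quad=(\cosh^2a-\cosh^2b)(\|q\|^2+\|w\|^2)+(\sinh2a+\sinh2b)\langle q,w\rangle\\
&\quad=\sinh(a+b)\big[(\|q\|^2+\|w\|^2)\sinh\theta+2\langle q,w\rangle\cosh\theta\big]\\
&\quad=\frac{\sinh(a+b)\sinh\theta}{t^2}\big[t^2\|q\|^2+\|u\|^2+2\langle q,u\rangle\big].
\end{aligned}$$
Since $t^2=1-\gamma^2$, the last bracket equals $\|q+u\|^2-\gamma^2\|q\|^2\le0$. ∎

**Lemma 3.** *Let $0<a<1\le b$ and $t_j=a\cos(j\pi/L)$ for $j=0,\dots,L$. There are weights $\omega_j>0$ with sum $1$ such that every polynomial $s$ of degree at most $L$ satisfies*
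$$\sum_j\omega_js(t_j)^2\ge\frac{s(b)^2}{C_L(b/a)^2}.$$

*Proof.* Let $\ell_j$ be the Lagrange basis for the nodes. The number $\ell_j(b)$ has sign $(-1)^j$, and $C_L(t_j/a)=(-1)^j$. Interpolating $C_L(\cdot/a)$ therefore gives $\sum_j|\ell_j(b)|=C_L(b/a)$. Set $\omega_j=|\ell_j(b)|/C_L(b/a)$. Then $|s(b)|\le C_L(b/a)\sum_j\omega_j|s(t_j)|$, and Cauchy–Schwarz gives the claim. ∎

## B Proofs in Section 3

**Proof of Lemma 1.** Write $\lambda=\lambda_l$ and $d=(I-\gamma\lambda\Pi)^{-1}\delta(z_l)$. The first equation of (1) gives $q_l-z_l=\lambda d$. Hence
$$\delta(q_l)=\delta(z_l)-\lambda(I-\gamma\Pi)d=(1-\lambda)d,$$
and so $y_{l+1}=z_l+\frac{\alpha_l+\alpha_{l+1}}{1+\alpha_l}d$. Expand $d$ as a geometric series and use $1-\gamma\lambda=\frac{1+(1-\gamma)\alpha_l}{1+\alpha_l}$. ∎

**Proof of Theorem 1.** Define
$$\delta_*=\delta(v_*),\qquad y_l^*=v_*+\alpha_l\delta_*,\qquad z_l^*=v_*-\alpha_l\delta_* .$$
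We have $P(v_*+\delta_*)=v_*$, so (4) gives $P(y_l^*)=v_*$ and $(2P-I)(y_l^*)=z_l^*$. By nonexpansiveness, for $l\ge1$,
$$\|v_l-v_*\|\le\|y_l-y_l^*\|+\xi,\qquad\|z_l-z_l^*\|\le\|y_l-y_l^*\|+2\xi.\tag{5}$$

The first equation of (1) is equivalent to $q_l-\alpha_l\delta(q_l)=z_l$. Put $q=q_l-v_*$ and $u=\delta(q_l)-\delta_*$. Then
$$q-\alpha_lu=z_l-z_l^*,\qquad q+\alpha_{l+1}u=y_{l+1}-y^*_{l+1},\qquad q+u=\mathcal T(q_l)-\mathcal T(v_*).$$
The last identity gives $\|q+u\|\le\gamma\|q\|$, so Lemma 2 applies.

Let $E_l=\cosh(l\theta)\|y_l-y_l^*\|$. Since $z_0^*=v_*$, Lemma 2 and (5) yield
$$E_1\le\|v_0-v_*\|,\qquad E_{l+1}\le E_l+2\xi\cosh l\theta .$$
Moreover, $\sum_{l=1}^{L-1}\cosh l\theta\le\sinh(L\theta)/\theta\le\sqrt H\cosh L\theta$. Using (5) again,
$$\|v_L-v_*\|\le\frac{\|v_0-v_*\|}{\cosh L\theta}+(1+2\sqrt H)\xi .$$
Finally, $\cosh L\theta=C_L(1/\gamma)\ge\frac12e^{L/\sqrt H}$. ∎

This proof uses only the contraction property of $\mathcal T$, which gives the first extension. For the second, let $\Omega$ be the penalty. The equation $v_*=\operatorname{prox}_\Omega(\mathcal T(v_*))$ means $\delta_*\in\partial\Omega(v_*)$, so $\operatorname{prox}_{\alpha_l\Omega}(y_l^*)=v_*$. Proximal maps and their reflections are nonexpansive, so (5) still holds.

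## C Proof of Theorem 2

Let $x_j^*$ be the fixed point of $P\mathcal T_j$, with $x_0^*=v_*$, and let $d_j=\|x_j-x_j^*\|$. The map $I-P\mathcal T$ is $2$-Lipschitz and vanishes at $v_*$. This settles the case $J=0$, where $L\le2$. Assume from now on that $J\ge1$.

**Progress in one stage.** The discount of $\mathcal T_j$ is at most $1/(1+\mu_j)$. Convexity of $C_k$ on $[1,\infty)$ gives $C_k(1+\mu)\ge1+k^2\mu$. For $k=3\cdot2^{J-j}$ and $\mu=\mu_j$, the right side is $10$. Theorem 1 therefore gives
$$d_j\le\tfrac18\|x_{j-1}-x_j^*\|.$$

**Movement of the fixed points.** Define the monotone maps
$$M_j(v)=-\delta(v)+\sum_{i\le j}\mu_i(v-x_{i-1}).$$
By (4), $\langle M_j(x_j^*),x-x_j^*\rangle\ge0$ for all $x\in\mathcal F$. Add this inequality for $(j,x^*_{j-1})$ to the one for $(j-1,x_j^*)$. Monotonicity of $M_{j-1}$ leaves
$$\langle x_j^*-x_{j-1},\,x_{j-1}^*-x_j^*\rangle\ge0 .$$
It follows that $\|x_j^*-x_{j-1}\|^2+\|x_j^*-x^*_{j-1}\|^2\le d_{j-1}^2$. Consequently $d_j\le8^{-j}d_0$, and
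$$\|x_J^*-x_{i-1}\|\le\sum_{j=i}^Jd_{j-1}\le\tfrac87\,8^{1-i}d_0 .$$

**The residual.** Let $e=\sum_{i\le J}\mu_i(x_J^*-x_{i-1})$. The last bound gives $\|e\|\le\frac{64}74^{-J}d_0$. By (4),
$$x_J^*=P(x_J^*-M_J(x_J^*))=P(\mathcal T(x_J^*)-e),$$
so the residual of $x_J^*$ is at most $\|e\|$. The residual of $x_J$ is then at most $\|e\|+2d_J\le11\cdot4^{-J}d_0$. Maximality of $J$ gives $2^J>(L+3)/6$, which proves the theorem. ∎

## D Proofs in Section 5

### D.1 The Hard Instances

Take a trajectory of $n=2N(m+1)$ steps through distinct states, where $m\ge2$. Divide the time indices into $2N$ blocks of length $m$, each preceded by one unused index. Let $U_+$ be spanned by the normalized indicators of the first $N$ blocks. Let $U_-$ be spanned by the normalized alternating-sign vectors on the other $N$ blocks.

Put $U=U_+\oplus U_-$. Write $u_\pm$ for the components of $u\in U$, and let $\Lambda u=u_+-u_-$. For a subspace $W$, let $P_W$ be the orthogonal projection onto it. A calculation within each block gives, for $u\in U$,
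$$P_U\Pi u=(1-1/m)\Lambda u,\qquad\|\Pi u-\Lambda u\|=\sqrt{2/m}\,\|u\|.\tag{6}$$

Fix nodes $t_0,\dots,t_L\in(-1,1)$ and multiplicities $N_j$ with sum $N$. Label the basis vectors of $U_\pm$ as $u^\pm_{j,i}$, where $1\le i\le N_j$. Define the orthonormal vectors
$$f_{j,i}=\sqrt{\tfrac{1+t_j}2}\,u^+_{j,i}+\sqrt{\tfrac{1-t_j}2}\,u^-_{j,i}.$$
Let $\mathcal E_j=\operatorname{span}_i\{f_{j,i}\}$ and $\mathcal F_0=\bigoplus_j\mathcal E_j$, and let $P_0$ project onto $\mathcal F_0$. The operator $B=P_0\Lambda$ on $\mathcal F_0$ equals $t_jI$ on $\mathcal E_j$.

Let $g=g_+\oplus g_-$, where $g_\pm$ are independent Haar-distributed orthogonal maps of $U_\pm$. The function class is $\mathcal F=g\mathcal F_0$. Since $g$ commutes with $\Lambda$, equation (6) gives
$$\gamma P\Pi gv=\gamma'gBv\quad(v\in\mathcal F_0),\qquad\gamma'\doteq\gamma(1-1/m).\tag{7}$$

### D.2 Reduction to Polynomials

For $\rho\in U$, let
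$$\mathcal K_l=\{p(B)P_0\rho_++q(B)P_0\rho_-:\ \deg p,\deg q<l\}.$$

**Lemma 4.** *Suppose that $N_j\ge6L(L+1)/\eta^3$ for all $j$. Let $(\rho,v^\circ)\in U\times\mathcal F_0$ be independent of $g$. Consider an $L$-regression method with $v_0=0$ whose input is $g\rho$ together with independent randomness. With probability at least $1-\eta$, every polynomial $h$ satisfies*
$$\|h(B)(g^{-1}\hat v-v^\circ)\|\ge(1-\eta)\min_{x\in\mathcal K_L}\|h(B)(x-v^\circ)\|.$$

*Proof.* Condition on $(\rho,v^\circ)$ and on the method's randomness. The answer to the query $y_l$ is $ga_l$, where $a_l=P_0g^{-1}P_Uy_l$.

We reveal $g$ gradually. Maintain subspaces $X_\pm\subset U_\pm$ on which $g$ has been fixed, initially zero. By Haar invariance, $g$ is conditionally uniform among the extensions of its revealed part. Its values can therefore be generated by two operations, applied separately for each sign.

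- To evaluate $g$ at $x\in U_\pm$, normalize the component of $x$ orthogonal to $X_\pm$. Assign it a uniform unit image in $U_\pm$ orthogonal to $gX_\pm$.
- To evaluate $g^{-1}$ at $y\in U_\pm$, normalize the component of $y$ orthogonal to $gX_\pm$. For its preimage, take a fresh standard Gaussian vector in $U_\pm$, remove its component in $X_\pm$, and normalize.

Each operation enlarges $X_\pm$ by the new direction, and is skipped if the relevant component is zero. Draw in advance the $2L$ Gaussian vectors for the second operation, two per query, and call them seeds.

We first evaluate $g$ at $\rho$. For each query, we evaluate $g^{-1}$ at $P_Uy_l$ and then $g$ at $a_l$. Thus $g^{-1}P_Uy_l$ lies in the span of $\rho_\pm$, the seeds, and the vectors $a_i,\Lambda a_i$ with $i<l$.

Let $Z_j$ be the span of the projections of the seeds onto $\mathcal E_j$, and put $Z=\bigoplus_jZ_j$. This space is $B$-invariant and contains the image of every seed under $P_0$. Since $P_0\Lambda a_i=Ba_i$, induction gives $a_l\in\mathcal K_l+Z$. Hence $g^{-1}\hat v=x+z$ for some $x\in\mathcal K_L$ and $z\in Z$.

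Let $W$ be spanned by the components of $P_0\rho_+$, $P_0\rho_-$ and $v^\circ$ in the spaces $\mathcal E_j$. It has at most three dimensions in each $\mathcal E_j$, and it contains $h(B)(x-v^\circ)$. The seeds project to independent isotropic Gaussians in $\mathcal E_j$, so $Z_j$ is a uniformly random subspace of dimension $2L$. Therefore
$$\mathbb E\|P_ZP_W\|_F^2\le\sum_j6L/N_j\le\eta^3 .$$
By Markov's inequality, $\|P_ZP_W\|\le\eta$ with probability at least $1-\eta$. On that event,
$$\|h(B)(x+z-v^\circ)\|\ge\|(I-P_Z)h(B)(x-v^\circ)\|\ge(1-\eta)\|h(B)(x-v^\circ)\|.\qquad∎$$

### D.3 Proof of Theorem 3

Use the nodes and weights of Lemma 3 with $b=1/\gamma'$ and with $a$ chosen below. Put $v^\circ=\sum_j\sqrt{\omega_j}f_{j,1}$. Each $P_0u^+_{j,1}$ is a nonzero multiple of $f_{j,1}$, so some $\rho\in U_+$ satisfies $P_0\rho=(I-\gamma'B)v^\circ$. Set $r=g\rho$. By (7), the TD fixed point is the unit vector $v_*=gv^\circ$.

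Since $\rho_-=0$, each $x\in\mathcal K_L$ satisfies $v^\circ-x=s(B)v^\circ$, where $s(t)=1-(1-\gamma't)p(t)$. This polynomial has degree at most $L$, and $s(b)=1$. Lemma 3 gives
$$\|x-v^\circ\|\ge1/C_L(b/a).\tag{8}$$

For (a), take $a=1-1/m$. Then $C_L(b/a)\to C_L(1/\gamma)$ as $m\to\infty$. Choose $m$ large and apply Lemma 4 with $h=1$ and parameter $\eta/2$.

For (b), take $a=1/\cosh(1/L)$. Then
$$C_L(1/a)=\cosh1,\qquad1-\gamma't_j\ge1-a\ge\frac1{3L^2}.\tag{9}$$
By (7), the residual of $\hat v$ has norm $\|h(B)(g^{-1}\hat v-v^\circ)\|$, where $h(t)=1-\gamma't$. By (8) and (9), the minimum in Lemma 4 is at least $1/(3L^2C_L(b/a))$. As $\gamma\to1$ and $m\to\infty$, this tends to $1/(3L^2\cosh1)$, which exceeds $1/(5L^2)$. Apply Lemma 4 with a sufficiently small parameter.

In both parts, averaging over $g$ yields a fixed instance with the stated probability. ∎

## E Proofs in Section 6

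### E.1 Proof of Theorem 4

Every step of the estimator is linear in $r$, so we may write $\hat v=Gr$ and $v_*=G_*r$. Here $G_*=A^{-1}P$, where $A$ is the restriction of $I-\gamma P\Pi$ to $\mathcal F$. For $v\in\mathcal F$, the residual $v-P\mathcal T(v)$ equals $A(v-v_*)$.

For every $r$, both the Monte Carlo fit and $v_*$ have norm at most $H\|r\|$. Theorem 2 thus gives $\|A(G-G_*)r\|\le\kappa\|r\|$. With $\Delta\doteq A(G-G_*)$, we obtain, on every trajectory,
$$G-G_*=G_*\Delta,\qquad\|\Delta\|\le\kappa.\tag{10}$$

If $r=(I-\gamma\Pi)V$ with $V\in\mathcal F$, then the Monte Carlo fit and $v_*$ both equal $V$. By Theorem 2 the residual of $\hat v$ is zero, so $\hat v=V$. Under (3), linearity now gives
$$\hat v-V=G\varepsilon,\qquad v_*-V=G_*\varepsilon .$$

**White noise.** These identities show that both estimators are unbiased. By (10),
$$\operatorname{Cov}(\hat v-v_*)=\sigma^2G_*\Delta\Delta^\top G_*^\top\preceq\kappa^2\sigma^2G_*G_*^\top .$$
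The mean square bound follows from the triangle inequality in $L^2$.

**Markov noise.** Let $\Phi$ have rows $\phi(S_{k-1})^\top$. Almost surely it has full column rank for all large $n$. Write $G=\Phi\Gamma$ and $G_*=\Phi\Gamma_*$. Then (10) gives $\Gamma-\Gamma_*=\Gamma_*\Delta$.

By Lemma 1 and (2), $G$ is a finite linear combination of products $Pf_1(\Pi)\cdots Pf_i(\Pi)$. Each $f$ is a power series with geometrically decaying coefficients. Neither the series nor the combination depends on $n$ or the data. Substitute $P=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top$. This expresses $\Gamma$ as a finite sum of terms
$$Q_n\cdot\tfrac1n\Phi^\top f(\Pi),$$
where $Q_n$ is a constant times a product of matrices of the forms $(\frac1n\Phi^\top\Phi)^{-1}$ and $\frac1n\Phi^\top f_j(\Pi)\Phi$. Each $Q_n$ converges almost surely to a deterministic matrix, by the ergodic theorem and dominated convergence.

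The matrix $\Gamma_*$ has the same form, with $f=1$ and $Q_n=(\frac1n\Phi^\top(I-\gamma\Pi)\Phi)^{-1}$. This inverse converges because $x^\top(I-\gamma\Pi)x\ge(1-\gamma)\|x\|^2$.

For $f(x)=\sum_ic_ix^i$, we have
$$\Phi^\top f(\Pi)\varepsilon=\sum_{k=1}^n\varepsilon[k]\sum_{i<k}c_i\,\phi(S_{k-1-i}).$$
For $k<n$, the variable $\varepsilon[k]=R_k+\gamma v_\pi(S_k)-v_\pi(S_{k-1})$ is a bounded martingale difference, and its coefficient is bounded and predictable. The term $k=n$ is bounded and does not affect the limit.

Let $D$ be the diagonal matrix of the conditional variances of $R_k+\gamma v_\pi(S_k)$. The matrices $\frac1n\Phi^\top f(\Pi)D\tilde f(\Pi)^\top\Phi$ converge to deterministic limits, again by the ergodic theorem. A martingale with bounded increments, whose predictable covariance divided by $n$ has a deterministic limit, converges after division by $\sqrt n$ to a centered Gaussian with that covariance (Hall and Heyde, 1980). Slutsky's lemma therefore gives the two Gaussian limits, with
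$$\Sigma_{\rm TD}=\lim n\,\Gamma_*D\Gamma_*^\top,\qquad\Sigma=\lim n\,\Gamma_*\Delta D\Delta^\top\Gamma_*^\top .$$
Finally, $\Delta D\Delta^\top\preceq\kappa^2\sigma_+^2I\preceq(\kappa\sigma_+/\sigma_-)^2D$. ∎

### E.2 Proof of Theorem 5

Use the instances of Appendix D.1. Take the nodes and weights of Lemma 3 for $a=1/\cosh(1/L)$ and $b=1$, and let $N_j=\lceil M\omega_j\rceil$. We first choose a small $\eta$, then a large $M$, and then a large $m$. Set
$$v^\circ=H\sum_{j,i}\nu_{j,i}f_{j,i},\qquad V=gv^\circ,\qquad\varepsilon\sim\mathcal N(0,I_n),$$
where the $\nu_{j,i}$ are standard Gaussians and $\nu,g,\varepsilon$ are independent.

**The risk of TD.** By (7) and (9), for every $g$ and $V$,
$$\mathbb E_\varepsilon\|v_*-V\|^2=\sum_j\frac{N_j}{(1-\gamma't_j)^2}\le9L^4N.\tag{11}$$

**Replacing the shift.** Let $r'=(I-\gamma\Lambda)V+\varepsilon$. Given $(g,V)$, the vectors $r$ and $r'$ are Gaussian with identity covariance. By (6), their means differ by at most $\sqrt{2/m}\,\|V\|$. For large $m$, the laws of $(g,V,r)$ and $(g,V,r')$ are therefore within $\eta$ in total variation. We analyze the method on $r'$.

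Write $r'=g\rho+(I-P_U)\varepsilon$, where
$$\rho=(I-\gamma\Lambda)v^\circ+g^{-1}P_U\varepsilon .$$
The pair $(\rho,v^\circ)$ is independent of $g$. The term $(I-P_U)\varepsilon$ is independent randomness. Hence Lemma 4 applies with $h=1$.

**The error of a polynomial estimate.** Let $\zeta^\pm_{j,i}$ be the coordinates of $g^{-1}P_U\varepsilon$ along $u^\pm_{j,i}$, and put $c(t)=(1+t)/2$. Consider $x=p(B)P_0\rho_++q(B)P_0\rho_-\in\mathcal K_L$. The coordinate of $x-v^\circ$ along $f_{j,i}$ is
$$H\beta\,\nu_{j,i}+\sqrt c\,p\,\zeta^+_{j,i}+\sqrt{1-c}\,q\,\zeta^-_{j,i},$$
where all functions are evaluated at $t_j$ and
$$s\doteq(1-\gamma)cp,\qquad\beta\doteq s+(1+\gamma)(1-c)q-1 .$$
Both $s$ and $\beta$ have degree at most $L$. Since $c(1)=1$, we have $s(1)-\beta(1)=1$. At each node, $cp^2=H^2s^2/c\ge H^2s^2$.

For each $j$, the vectors $\nu_{j,\cdot}$, $\zeta^+_{j,\cdot}$ and $\zeta^-_{j,\cdot}$ are independent standard Gaussians in $\mathbb R^{N_j}$. For large $M$, with probability at least $1-\eta$, their Gram matrix dominates $(1-\eta)N_jI_3$ for every $j$. On this event, Lemma 3 gives, simultaneously for all $x\in\mathcal K_L$,
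$$\begin{aligned}
\|x-v^\circ\|^2&\ge(1-\eta)MH^2\sum_j\omega_j\big(\beta(t_j)^2+s(t_j)^2\big)\\
&\ge(1-\eta)MH^2\,\frac{\beta(1)^2+s(1)^2}{\cosh^21}\ge\frac{(1-\eta)MH^2}{2\cosh^21}.
\end{aligned}$$

**Combining the bounds.** Under the true rewards $r$, with probability at least $1-3\eta$,
$$\|\hat v-V\|^2\ge\frac{(1-\eta)^3MH^2}{2\cosh^21}.$$
Now $2\cosh^21<4.8$ and $N\le M+L+1$. For small $\eta$ and large $M$, it follows that $\mathbb E\|\hat v-V\|^2\ge NH^2/5$. Some fixed pair $(g,V)$ has at least this risk. By (11), its ratio to the risk of TD is at least $H^2/(45L^4)\ge(H/(7L^2))^2$. ∎
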